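# Safe Extrapolation from Feasible Samples: The Price of Unknown Constraints in Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In many design problems the constraints are known only through feasible examples, and each evaluation of the objective is expensive. We determine how many examples are needed to optimize with very few evaluations, none of them infeasible. The examples follow an unknown log-concave law on an unknown convex set in $\mathbb R^d$, and the objective is an arbitrary convex black box. We show that $\tilde O(d/q)$ examples suffice to find a design among the best $q$-fraction using $\mathrm{polylog}(d/q)$ evaluations, all at feasible points, with no feedback about the constraints. A lower bound shows that $d/q$ is optimal up to logarithms and that the search must leave the convex hull of the examples. We also prove that reformulating the problem as sampling from a product of experts can raise the number of evaluations exponentially, even for a convex objective on a known ball. Our bounds count examples and evaluations; computation is unrestricted.

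## 1 Introduction

The rules that make a molecule or a material realizable can rarely be written down, but collections of valid designs are common. Kong et al. (2025) formalized this situation as *optimization with unknown constraints*: minimize an objective $h$ over a set seen only through independent samples. Their method, DiffOPT, learns the data law $p$ with a diffusion model and targets $\pi_\beta\propto p\,e^{-\beta h}$. For black-box objectives it alternates noising, denoising and resampling, with the aim of improving on one-step importance sampling while remaining feasible.

However, no guarantee of such an improvement is given, and the two aims conflict. Evaluating the examples is safe, but reaching the best $q$-fraction then takes about $1/q$ evaluations. A much faster method must extrapolate beyond the convex hull of the data (Theorem 2). It cannot do so by first learning the feasible set, since learning a convex body takes $2^{\Omega(\sqrt d)}$ samples (Goyal and Rademacher, 2009).

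We show that safe extrapolation is nevertheless possible. From the examples alone, we build a random convex set of polylogarithmic dimension. With high probability it lies inside the unknown feasible set and contains a top-$q$ design for any fixed convex objective.

This work makes three contributions. (1) We prove that $\tilde O(d/q)$ examples allow optimization with $\mathrm{polylog}(d/q)$ evaluations and no constraint violation (Theorem 1). (2) We prove a matching lower bound on the number of examples (Theorem 2). (3) We prove that sampling $\pi_\beta$ can require exponentially more evaluations than finding an equally good design (Theorem 3).

## 2 Background

**Problem definition.** Let $p$ be a log-concave density on $\mathbb R^d$, $d\ge2$. Its closed support $F$ is the *feasible set*. The objective $h:F\to\mathbb R$ is convex, with no further assumption. Both $p$ and $h$ are fixed in advance and unknown. For $0<q\le1/10$, put
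$$\tau_q=\inf\{\tau:p(h\le\tau)\ge q\},\qquad \ell=\log(1/q),\qquad \lambda=\log(d/q).$$
An algorithm receives $N$ independent examples from $p$, evaluates $h$ at $T$ adaptively chosen points, and outputs one of those points. It *succeeds* if **every evaluated point lies in $F$** and the output satisfies $h\le\tau_q$.

We write $c,C$ for universal constants, which may change between occurrences, and $\lesssim$ for inequality up to such a constant. The unit ball is $B$, and $P_V$ is the orthogonal projection onto $V$.

**Product of experts.** The quantile benchmark covers the goal of DiffOPT:
$$\mathrm{KL}(\pi_\beta\|p)\le\kappa\quad\Longrightarrow\quad\tau_q\le\mathbb E_{\pi_\beta}h\quad\text{for }q=e^{-2\kappa}/10.\tag{1}$$
Indeed, $\Phi(\tau)=p(h\le\tau)$ is log-concave by Prékopa's theorem, and $\mathbb E_p\Phi(h)^{-1/2}\le2$. The Jensen and Donsker–Varadhan inequalities then give
$$-\log\Phi(\mathbb E_{\pi_\beta}h)\le\mathbb E_{\pi_\beta}[-\log\Phi(h)]\le2\kappa+\log4.$$

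**Exponential tilts.** Let $\mu$ be log-concave, boundedly supported and isotropic (mean zero, identity covariance). Put $\Lambda(y)=\log\mathbb E_\mu e^{\langle y,X\rangle}$. The tilt $\mu_y\propto e^{\langle y,x\rangle}\mu$ has mean $m(y)=\nabla\Lambda(y)$, covariance $\Sigma(y)=\nabla^2\Lambda(y)$, and relative entropy
$$I(y)=\mathrm{KL}(\mu_y\|\mu)=\langle y,m(y)\rangle-\Lambda(y)=\Lambda^*(m(y)),$$
where $\Lambda^*$ is the Legendre transform. Let $H_L$ be the support function of $\{\Lambda^*\le L\}$. Roughly, $\langle u,X\rangle$ exceeds $H_L(u)$ with probability $e^{-L}$.

**Diffusion models.** Let $B_t$ be a Brownian motion. The observation $tX+B_t$ is a rescaled forward diffusion at noise variance $1/t$. The posterior covariance $A_t=\mathrm{Cov}(X\mid tX+B_t)$ is the Jacobian of the denoiser. For boundedly supported $X$ it satisfies
$$\mathrm dA_t=\sum_iS_{i,t}\,\mathrm dW_{i,t}-A_t^2\,\mathrm dt,\tag{2}$$
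where $W$ is a Brownian motion and the matrices $S_{i,t}$ are the slices of the posterior third central moment (Eldan, 2013; Bizeul and Klartag, 2025, Eq. 29).

## 3 Proposed Method

In this section we state the guarantee, explain why it is possible, and give the algorithm.

**Theorem 1.** *There is an algorithm that, on every instance, succeeds with probability at least $1-q$ using*
$$N=O\Big(\frac dq\log^2\frac1q\Big)\ \text{examples}\qquad\text{and}\qquad T=\mathrm{poly}\Big(\log\frac dq\Big)\ \text{evaluations}.$$
*It uses only comparisons between objective values.*

### 3.1 Extrapolating without Learning the Constraints

Let $\Gamma$ be a $d\times k$ matrix with independent $\mathcal N(0,1/k)$ entries. Suppose first that the data look Gaussian along every direction. A hidden constraint $\langle u,x\rangle\le b$ with $|u|=1$ is independent of $\Gamma$, so $|\Gamma^\top u|\approx1$. It therefore holds at $\Gamma\theta$ whenever $|\theta|$ is slightly below $b$, although $|\Gamma\theta|\approx|\theta|\sqrt{d/k}$ is large. We need a lower bound on $b$, which the data provide, but we do not need $u$.

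For general log-concave data, we split each direction into a Gaussian part and a part lying in one of a small family of subspaces. The family is small enough for $\Gamma$ to preserve all of its members at once.

### 3.2 Three-Stage Optimization

Set $L=\ell+5$, $\delta=ce^{-L}/L$, $\gamma=c/L$, $R=CL$ and $\rho=Cde^L$.

**Stage I: Fit a surrogate.** Let $p_N$ be the empirical law. Choose any log-concave $\mu_0$ such that, for every halfspace $H$,
$$\mu_0(H)\le2p_N(H)+\delta/7,\qquad p_N(H)\le2\mu_0(H)+\delta/7.$$
If $N\ge Cd\delta^{-1}\log(1/\delta)$, then $p$ itself qualifies with probability $1-q/2$, by the relative Vapnik–Chervonenkis bound (Li et al., 2001). We condition on this event.

Restrict $\mu_0$ to its covariance ellipsoid dilated by $\sqrt{7d/\delta}$, which has mass at least $1-\delta/7$. Call the normalized restriction $\mu$, and use coordinates in which it is isotropic. Its variances are at least a constant times those of $\mu_0$, by the density bound (T1) below. Hence $\mu$ is supported in $\rho B$, and
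$$p(H)\le4\mu(H)+\delta,\qquad\mu(H)\le4p(H)+\delta\quad\text{for every halfspace }H.\tag{3}$$
From now on $\Lambda$, $I$ and $H_L$ refer to $\mu$. Samples from $\mu$ need not be feasible.

**Stage II: Build a safe search space.** Call a unit vector $w\perp V$ *regular over* the subspace $V$ if
$$|\Lambda(v+sw)-\Lambda(v)-s^2/2|\le\gamma/4\quad\text{whenever }v\in V,\ I(v)\le8L,\ |s|\le L.\tag{4}$$

**Proposition 1.** *There is $\alpha\ge1/\mathrm{poly}(L)$ with the following property. Each subspace $V$ has a set $\mathcal A(V)\subset\mathbb R^d$ of at most $\exp((1+\dim V)\mathrm{poly}(\lambda))$ unit vectors such that every unit $w\perp V$ with $\max_{a\in\mathcal A(V)}|\langle a,w\rangle|\le\alpha$ is regular over $V$.*

Let $\mathcal V$ consist of the subspaces obtained from $\{0\}$ by at most $C\lambda/\alpha^2$ extensions $V\mapsto V+\mathbb Ra$ with $a\in\mathcal A(V)$. Their dimensions and $\log|\mathcal V|$ are $\mathrm{poly}(\lambda)$.

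Put $\varepsilon=c/(LR)^2$, let $k$ be a sufficiently large polynomial in $\lambda$, and draw $\Gamma$. Call $u\in\mathbb R^d$ *admissible* if $\|P_{V+\mathbb Ru}\Gamma\|\le1+\varepsilon$ for all $V\in\mathcal V$. Define
$$Q=\{\theta\in\mathbb R^k:\ |\theta|\le R,\ \ \langle u,\Gamma\theta\rangle\le H_L(u)\text{ for every admissible }u\}.$$
This convex set depends only on the examples and $\Gamma$.

**Proposition 2.** *With probability at least $1-q/4$, $\Gamma Q\subset F$.*

**Proposition 3.** *Fix a convex set $K$ with $p(K)\ge q$. With probability at least $1-q/4$, $Q\cap\Gamma^{-1}K$ contains a ball of radius $\varepsilon q/(3\sqrt d)$.*

**Stage III: Optimize in low dimension.** Run the comparison-based ellipsoid method of Appendix D.3 on $h\circ\Gamma$ over $Q$, and return the best point evaluated.

The proofs are given in Appendices B–D.

## 4 Related Work

**Optimization under unknown constraints.** Direct search and safe learning (Audet and Dennis, 2006; Usmanova et al., 2019) measure the constraints during the search. We use the model of Kong et al. (2025), which has no such feedback. Awasthi et al. (2025) give finite-sample guarantees for optimization over a generative prior, assuming access to its likelihood and a learnability condition. To our knowledge, the number of examples needed for safe optimization with few evaluations has not been determined before.

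**Derivative-free optimization.** On a known domain, accurate convex minimization takes $\tilde O(d^2)$ evaluations (Protasov, 1996), which is tight for deterministic methods (Kerger, 2026). Random embeddings have been used to reduce the dimension (Wang et al., 2016; Cartis et al., 2021), and their analysis through Gaussian width goes back to Gordon (1988). Those methods know the domain. Here the feasible part of the random subspace must be inferred from examples that do not lie in it.

**Log-concave geometry.** We rely on the Gaussian comparison of Bizeul and Klartag (2025) and on the KLS theorem (Bizeul et al., 2026). Lemma 3 is in the spirit of Klartag's (2007) central limit theorem. Comparisons between $\Lambda^*$ and halfspace probabilities, as in Lemma 2, are known (Brazitikos and Chasapis, 2025). The construction of $\mathcal V$ is an energy argument of the kind used by Frieze and Kannan (1999).

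**Optimization as sampling.** Ma et al. (2019) and Talwar (2019) separate the two problems for nonconvex objectives, and Gupta et al. (2024) prove posterior sampling hard for general diffusion priors. Importance sampling typically costs about $e^{\mathrm{KL}}$ evaluations (Chatterjee and Diaconis, 2018). Lipschitz convex tilts of a Gaussian admit dimension-free samplers whose cost depends on the Lipschitz constant (Gopi et al., 2022). Our lower bound holds for log-concave targets, and uses Nazarov's (2003) random polytopes at many scales.

## 5 Lower Bounds

### 5.1 The Number of Examples Is Optimal

**Theorem 2.** *There is a constant $C_0$ with the following property. Suppose $T\lambda^{C_0}\le\min\{d,q^{-1/20}\}$, and an algorithm with $N$ examples and $T$ evaluations succeeds with probability at least $0.9$ on every instance with a linear objective. Then*
$$N\ge\frac{d}{qT\lambda^{C_0}}.$$
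*If $N\le(d/q)^2$, then on some instance its output lies outside the convex hull of the examples with probability at least $0.8$.*

Thus, when $d$ and $1/q$ both exceed a fixed power of $\lambda$, the evaluation budget of Theorem 1 requires $\tilde\Theta(d/q)$ examples. In contrast, $O(1/q)$ examples suffice when $O(1/q)$ evaluations are allowed. The proof is in Appendix E.

### 5.2 Sampling Is Exponentially Harder

**Theorem 3.** *Let $\kappa\ge C$ and $d\ge e^{\kappa^2}$, and let $p$ be the known uniform law on the unit ball. Suppose that, for every convex $h$ with $\mathrm d\pi_1/\mathrm dp\le e^\kappa$, an algorithm outputs a point whose law is within total variation $1/2$ of $\pi_1\propto p\,e^{-h}$. Then it makes at least $e^{\kappa/100}$ evaluations in the worst case.*

One-step importance sampling solves these instances with $O(e^\kappa)$ evaluations. Iterating can therefore improve only the constant in the exponent, even with an exact diffusion model. At $d=\lceil e^{\kappa^2}\rceil$, Theorem 1 and (1) find a design as good as the average sample from $\pi_1$ with $\mathrm{poly}(\kappa)$ evaluations. The proof is in Appendix F.

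## 6 Conclusion

For log-concave data and convex objectives, feasible examples can replace all feedback about the constraints. About $d/q$ of them are necessary and sufficient to reach the best $q$-fraction safely with polylogarithmically many evaluations. Sampling the product of experts admits no comparable bound.

# Appendix

## A Limitations and Future Work

(i) *Computation.* We give no efficient implementation of Stages I and II, and the exponent in the evaluation bound is large. (ii) *Convexity.* Theorem 1 does not cover multimodal data or curved data manifolds. (iii) *Typicality.* The output is feasible, but it need not resemble a typical example. The proof of Theorem 3 shows that even requiring a typical norm can make the problem exponentially harder.

## B Preliminaries

We use the following results. Throughout, $G$ is a standard Gaussian vector, and a *gauge* is a finite, nonnegative, convex, positively homogeneous function.

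**(T1)** A log-concave real variable $Y$ with mean $m$ and standard deviation $\sigma$ has density at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ at $m$. Each side of $m$ has mass at least $1/e$ (Lovász and Vempala, 2007). Consequently $\mathbb P(|Y|>t)\le1/4$ implies $\|Y\|_2\lesssim t$, and so $\|Y\|_2\lesssim\mathbb E|Y|$. Since the hazard rate increases, also $\mathbb P(m\le Y\le m+1)\gtrsim1/(1+\sigma)$.

**(T2)** A log-concave $X$ with covariance $\Sigma$ satisfies $\mathrm{Var}f(X)\lesssim\|\Sigma\|\,\mathbb E|\nabla f(X)|^2$ (Bizeul et al., 2026, Theorem 1.1). Hence $\mathbb E\exp(c|f-\mathbb Ef|/\|\Sigma\|^{1/2})\le2$ for 1-Lipschitz $f$. The slices of the third central moment satisfy $\|\sum_iS_i^2\|\lesssim\|\Sigma\|^3$ (Bizeul and Klartag, 2025, Eqs. 32–33).

**(T3)** For isotropic log-concave $X$ and any gauge, $\mathbb E\|G\|\lesssim\sqrt{\log d}\,\mathbb E\|X\|$ (Bizeul and Klartag, 2025, Theorem 1.5, combined with (T2)).

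**(T4)** Write $\mathsf w(A)=\mathbb E\sup_{u\in A}\langle u,G\rangle$. The following Gaussian bounds are standard (Vershynin, 2018).

- $A$ has an $\eta$-net of size $\exp(C\mathsf w(A)^2/\eta^2)$.
- If $A\subset rB$, then $\sup_{u\in A}|\Gamma^\top u|\le2r+\mathsf w(A)/\sqrt k$, except with probability $e^{-k/2}$.
- If $\dim V=n\le k$, the $n$ singular values of $P_V\Gamma$ are within $\sqrt{n/k}+t$ of $1$, except with probability $2e^{-kt^2/2}$.
- Every gauge satisfies $\mathbb P(\|G\|>t\,\mathbb E\|G\|)\le e^{-ct^2}$ for $t\ge2$.

**Lemma 1.** *Let $\mu$ be isotropic and log-concave. Let $\nu$ be log-concave with $\mathrm{KL}(\nu\|\mu)\le D$, where $D\ge1$. Then the mean of $\nu$ has norm $O(D)$, and its covariance eigenvalues lie in $[ce^{-2D},CD^2]$. For $0<\eta<1$, at most $C(D/\eta)^2$ of them differ from $1$ by more than $\eta$.*

*Proof.* By (T2) and Donsker–Varadhan, $\mathbb E_\nu|f-\mathbb E_\mu f|\lesssim D$ for 1-Lipschitz $f$. Taking $f$ linear and using (T1) gives the upper bounds. Each marginal of $\mu$ has density at most $1$, so the corresponding marginal of $\nu$ has entropy at least $-D$. This gives the lower bound.

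Let $U$ be spanned by the eigenvectors with eigenvalue above $1+\eta$, or by those with eigenvalue below $1-\eta$. Take $f(x)=|P_Ux|$. Applying (T2) to both measures gives
$$\mathbb E_\mu f=\sqrt{\dim U}+O(1),\qquad\mathbb E_\nu f=\sqrt{\mathrm{tr}(P_U\mathrm{Cov}\,\nu)}+O(D).$$
Hence $\eta\sqrt{\dim U}\lesssim D$. ∎

**Lemma 2.** *Along every ray from the origin, $I$ increases continuously to infinity, and $y^\top\Sigma(y)y\lesssim(1+I(y))^2$. Let $D\ge1$. If $I(y)\le D$, then $|y|\le e^{CD}$. If $I(y)=D$, then*
$$H_D(y)=\langle y,m(y)\rangle=\Lambda(y)+D,\qquad\mu\big(\langle y,X\rangle\ge H_D(y)\big)\gtrsim e^{-D}/D.$$

*Proof.* We have $I(y)=\int_0^1r\,y^\top\Sigma(ry)y\,\mathrm dr$. By Lemma 1 this is at least $ce^{-2D}|y|^2$ when $I(y)\le D$. This gives the growth of $I$ and the bound on $|y|$.

Under $\mu_y$, the variable $Y=\langle y,X\rangle-\Lambda(y)$ is log-concave with mean $I(y)$, and its negative part has mean $\mathbb E_\mu[e^YY_-]\le1/e$. So (T1) gives the variance bound.

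If $I(y)=D$, Fenchel's inequality gives $H_D(y)\le\Lambda(y)+D$, and $m(y)$ attains this value. Finally, $\mu(Y\ge D)\ge e^{-D-1}\mu_y(D\le Y\le D+1)$, and (T1) applies. ∎

With suitable constants in $R$ and $\delta$, these lemmas and (3) give
$$\{\Lambda^*\le L\}\subset\tfrac R2B,\qquad p\big(\langle u,X\rangle\ge H_{L+1}(u)\big)\ge\delta\quad\text{for all }u.\tag{5}$$
Chebyshev's inequality, (3) and (T1), applied in both directions, also show that
$$|\mathbb E_pX|\le C,\qquad c\,\mathrm{Id}\preceq\mathrm{Cov}(p)\preceq C\,\mathrm{Id}.\tag{6}$$

## C Regular Directions

**Lemma 3.** *Let $\mu$ be isotropic, log-concave and boundedly supported, and let $S\ge2$. There are at most $d^{\mathrm{poly}(S)}$ unit vectors with the following property. If a unit vector $w$ has absolute inner product at most $S^{-C}$ with each of them, then $|\Lambda(sw)-s^2/2|\le1/S$ for $|s|\le S$.*

*Proof.* Put $\eta=S^{-3}/4$ and $\mathcal Y=\{y:|y|\le S,\ I(y)\le S^2\}$. By Lemma 1, $\|\Sigma(y)\|\le\sigma^2$ on $\mathcal Y$, where $\sigma=CS^2$.

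*The denoiser recovers $\Sigma(y)$.* Fix $y\in\mathcal Y$. Run (2) for $X\sim\mu_y$, stopped when $\|A_t-\Sigma(y)\|=\eta$. Until then $\|\sum_iS_{i,t}^2\|\le v:=C\sigma^6$ by (T2). Let $M_t$ be the stopped martingale part. Itô's formula and the inequality $\partial_s^2\,\mathrm{tr}\,e^{M+sH}|_{s=0}\le\mathrm{tr}(e^MH^2)$ give $\mathbb E\,\mathrm{tr}\,e^{bM_t}\le de^{b^2vt/2}$ for all real $b$. Thus
$$\mathbb P(\|M_t\|\ge\eta/2)\le2de^{-\eta^2/(8vt)}.$$
At $t=c\eta^2/(\sigma^6\log d)$, the accumulated drift is below $\eta/2$. So $\|A_t-\Sigma(y)\|\le\eta$ with probability at least $1/2$.

*There are few distinct covariances.* The posterior is proportional to $e^{\langle\xi,x\rangle-t|x|^2/2}\mu$, where $\xi=y+tX+B_t$. Hence $A_t=A(\xi)$ for a function $A$ that does not depend on $y$. The law $\mathbb P_y$ of $\xi$ satisfies
$$\mathrm{KL}(\mathbb P_y\|\mathbb P_0)\le I(y)+|y|^2/(2t)\le D:=S^2+S^2/(2t).$$
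By data processing, the event $\|A(\xi)-\Sigma(y)\|\le\eta$ has $\mathbb P_0$-probability at least $e^{-2D}/4$. These events are disjoint for covariances more than $2\eta$ apart. Therefore $\Sigma(\mathcal Y)$ has a $2\eta$-net in operator norm of size at most $4e^{2D}=d^{\mathrm{poly}(S)}$.

*Choosing the vectors.* For each matrix in the net, consider the span of the eigenvectors whose eigenvalues differ from $1$ by more than $\eta$. It has dimension $\mathrm{poly}(S)$ by Lemma 1. Take a $1/2$-net of its unit sphere, and let our vectors be the union of these nets.

The hypothesis on $w$ now gives $|w^\top\Sigma(y)w-1|\le4\eta$ for all $y\in\mathcal Y$. As long as $sw$ stays in $\mathcal Y$, we get $I(sw)\le(1+4\eta)s^2/2<S^2$. By continuity, $sw\in\mathcal Y$ for all $|s|\le S$. Integrating twice completes the proof. ∎

**Proof of Proposition 1.** By Lemma 2, the set $\{v\in V:I(v)\le8L\}$ has a $\gamma/(16\rho)$-net of size $\exp(C\lambda\dim V)$. Since $\Lambda$ is $\rho$-Lipschitz, it suffices to prove (4) with error $\gamma/8$ at each net point $v$.

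Write $m=m(v)$ and $\Sigma=\Sigma(v)$. Let $\tilde\Lambda$ be the log-Laplace transform of $\Sigma^{-1/2}(X-m)$ for $X\sim\mu_v$. Then
$$\Lambda(v+sw)-\Lambda(v)=s\langle w,m\rangle+\tilde\Lambda(s\Sigma^{1/2}w).$$
Add the normalizations of the following nonzero vectors to $\mathcal A(V)$:

- the mean $m$;
- a $1/2$-net of the unit sphere in the span of the eigenvectors of $\Sigma$ with eigenvalues outside $1\pm\gamma/(32L^2)$;
- the vectors $\Sigma^{1/2}a$, where $a$ comes from Lemma 3 for $\tilde\Lambda$ with $S=32/\gamma$.

By Lemma 1 these number $\exp(\mathrm{poly}(\lambda))$, and $|m|,\|\Sigma\|^{1/2}\lesssim L$. For a small enough $\alpha=1/\mathrm{poly}(L)$, the hypothesis on $w$ makes each of
$$|s\langle w,m\rangle|,\qquad\tfrac{s^2}2|w^\top\Sigma w-1|,\qquad\big|\tilde\Lambda(s\Sigma^{1/2}w)-\tfrac{s^2}2w^\top\Sigma w\big|$$
at most $\gamma/32$ for $|s|\le L$. ∎

The next lemma shows that the range in (4) is large enough.

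**Lemma 4.** *If $w$ is regular over $V$, $v\in V$ and $I(v+sw)\le L$, then $I(v)\le8L$ and $|s|\le L$.*

*Proof.* Otherwise, scale $y=v+sw$ down until both bounds hold, one with equality. We still have $I(y)\le L$. Define $\Delta(z)=[(1-\gamma)\Lambda(z)-\Lambda((1-\gamma)z)]/\gamma$. Convexity of $\Lambda$ gives $I((1-\gamma)z)\le\Delta(z)\le I(z)$. Applying (4) at $y$ and at $(1-\gamma)y$ yields
$$L\ge\Delta(y)\ge I((1-\gamma)v)+(1-\gamma)s^2/2-1/2.$$
This excludes $|s|=L$. So $I(v)=8L$. Lemma 2 gives $r\,\partial_rI(rv)\lesssim(1+I(rv))^2$, and therefore
$$\frac1{1+I((1-\gamma)v)}\le\frac1{1+8L}+C\gamma\le\frac1{4L}.$$
Then $L\ge4L-3/2$, a contradiction. ∎

## D Proof of Theorem 1

Each bad event for $\Gamma$ below has probability at most $\exp(\mathrm{poly}(\lambda)-k/\mathrm{poly}(\lambda))$, where the polynomials do not depend on $k$. A large enough $k=\mathrm{poly}(\lambda)$ therefore gives the stated probabilities.

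### D.1 Feasibility (Proposition 2)

Let $F^\circ=\{u:\langle u,x\rangle\le1\text{ on }F\}$. By (5), $0\in F$. So it suffices to prove $\langle u,\Gamma\theta\rangle\le1$ for all $u\in F^\circ$ and $\theta\in Q$.

*Margins.* For $u\in F^\circ$, put $g(u)=1-H_L(u)\le1$. By (5), $H_{L+1}(u)\le1$. If $I(y)=L+1$, then $H_L(y)\le\Lambda(y)+L=H_{L+1}(y)-1$ and $|y|\le e^{CL}$. By homogeneity, $g(u)\ge e^{-CL}|u|$. Also $g(u)\ge1-R|u|$. Hence $|u|\le e^{CL}$ and $g(u)\ge e^{-CL}$ on $F^\circ$.

*Local widths.* For $v\in F^\circ$ with $g(v)\le r$, let
$$A_{v,r}=\{(u-v)/r:\ u\in F^\circ,\ |u-v|\le r\}.$$
Its support function is a 1-Lipschitz gauge. This gauge is at most $1$ at every $x\in F$ with $\langle v,x\rangle\ge H_L(v)$. By (5), such points have $p$-mass at least $\delta$. By (T2) and (6), the gauge has mean $O(L)$ under $p$. Then (T3), (6) and Jensen's inequality give
$$\mathsf w(A_{v,r})\le W:=CL\sqrt{\log d}.$$

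*Nets.* Let $r$ run through the $O(L)$ dyadic scales from $e^{CL}$ down to $e^{-CL}$. We build an $r$-net $\mathcal U_r$ inside $\{u\in F^\circ:g(u)\le r\}$, starting from $\{0\}$. To pass from $r$ to $r/2$, cover each $v+rA_{v,r}$, $v\in\mathcal U_r$, by $e^{CW^2}$ balls of radius $r/4$. From each ball that meets the next set, keep one point of that set. Thus $\log|\mathcal U_r|\lesssim LW^2$.

For each $v\in\mathcal U_r$, also fix an $\varepsilon r$-net of $v+rA_{v,r}$. These finer nets have $\exp(\mathrm{poly}(\lambda))$ points in total, and they are independent of $\Gamma$. By (T4), we may assume that all their points are admissible. We may also assume that $|\Gamma^\top z|\le3\varepsilon$ on every set $(A_{v,r}-A_{v,r})\cap\varepsilon B$.

*Conclusion.* Given $u\in F^\circ$, choose $r$ with $r/2<g(u)\le r$. The nets provide an admissible $u_0$ with $|u-u_0|\le\varepsilon r$ and $|\Gamma^\top(u-u_0)|\le3\varepsilon r$. For $\theta\in Q$,
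$$\langle u,\Gamma\theta\rangle\le H_L(u_0)+3\varepsilon rR\le H_L(u)+4\varepsilon rR\le1.\qquad∎$$

### D.2 Coverage (Proposition 3)

Let $f$ and $\Sigma_K$ be the mean and covariance of $p$ conditioned on $K$. By Lemma 1 and (6), $\Sigma_K\succeq cq^2\,\mathrm{Id}$, and only $O(L^2)$ eigenvalues lie below a small constant. Let $U$ be spanned by their eigenvectors together with $f$.

Suppose $|\Sigma_K^{-1/2}(f'-f)|\le0.1$. By (T1), every halfspace containing $f'$ has conditional mass at least $1/4$. By (3), it has $\mu$-mass at least $q/20$. Separation and Chernoff's bound then give
$$|\Sigma_K^{-1/2}(f'-f)|\le0.1\quad\Longrightarrow\quad f'\in K\ \text{ and }\ \Lambda^*(f')\le\ell+3.\tag{7}$$
In particular, $|f|\le R/2$ and $f+cqB\subset K$.

*A ball that maps into $K$.* Let $\theta_0$ be the least-norm solution of $P_U\Gamma\theta_0=f$. By (T4), we may assume $|\theta_0|\le|f|/(1-\varepsilon)$. Write $\Gamma\theta_0=f+z$. Given $P_U\Gamma$, the vector $z$ has law $\mathcal N(0,|\theta_0|^2P_{U^\perp}/k)$.

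The gauge of $K-f$ is at most $1$ on $K-f$, and $cP_{U^\perp}\preceq\Sigma_K$. So (T3), applied to the conditioned law, gives $\mathbb E\|z\|_{K-f}\lesssim R\sqrt{(\log d)/k}$. By (T4), we may assume
$$f+2z\in K,\qquad\|\Gamma\|\le3\sqrt d,\qquad|P_{U+V}z|\le\varepsilon\quad\text{for all }V\in\mathcal V.$$

Fix $\theta$ with $|\theta-\theta_0|\le\varepsilon q/(3\sqrt d)$, and put $x=\Gamma\theta$. Then $|\theta|\le R$. Moreover $x\in K$, because $f+z+\frac12(K-f)\subset K$.

For $V\in\mathcal V$, put $\tilde f=P_{U+V}x$. The difference $\tilde f-f$ is the sum of a vector in $U^\perp$ of norm at most $\varepsilon$ and a vector of norm at most $\varepsilon q$. Thus (7) gives
$$|\tilde f-f|\le2\varepsilon,\qquad\Lambda^*(\tilde f)\le\ell+3.\tag{8}$$

*The ball lies in $Q$.* Let $y\ne0$ be admissible, and scale it so that $I(y)=L$. By Lemma 2, we must prove $\langle y,x\rangle\le\Lambda(y)+L$.

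We first choose $V\in\mathcal V$, starting from $V=\{0\}$. Suppose one of the residuals $P_{V^\perp}y$ and $P_{V^\perp}f$ has norm above $1/\rho$ and a direction that is not regular. Proposition 1 then supplies an extension of $V$ that multiplies its squared norm by at most $1-\alpha^2$. The other residual does not grow. Both norms start below $e^{CL}$, so the process stops within $C\lambda/\alpha^2$ steps.

For the final $V$, write $y=v+sw$ and $f=P_Vf+tw'$, where $v\in V$, $s,t\ge0$, and $w,w'\perp V$ are unit vectors (omitted if the residual is zero). Either $s\le1/\rho$ or $w$ is regular, and the same holds for $t$ and $w'$. Admissibility gives
$$|P_Vx|^2+\langle w,x\rangle^2\le(1+\varepsilon)^2|\theta|^2\le|f|^2+C\varepsilon R^2.$$
Since $P_Vx=P_V\tilde f$, it follows from (8) that
$$\langle w,x\rangle\le t+CR\sqrt\varepsilon\le t+1/(4L).\tag{9}$$

We claim that some $y'$ satisfies
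$$\langle y,x\rangle\le\langle y',\tilde f\rangle+1,\qquad\Lambda(y')\le\Lambda(y)+1.$$
If $s\le1/\rho$, take $y'=v$, and use (9) and the Lipschitz bound on $\Lambda$. Otherwise $w$ is regular, and Lemma 4 gives $s\le L$ and $I(v)\le8L$. Take $y'=v$ if $t\le1/\rho$, and $y'=v+sw'$ if not. In both cases the first inequality follows from (8) and (9), and the second from (4).

Fenchel's inequality now gives
$$\langle y,x\rangle\le\Lambda(y')+\Lambda^*(\tilde f)+1\le\Lambda(y)+\ell+5=\Lambda(y)+L.\qquad∎$$

### D.3 Optimization by Comparisons

Apply Propositions 2 and 3 with $K=\{h\le\tau_q\}$. Then $\tilde h=h\circ\Gamma$ is defined on all of $Q$, and $\tilde h\le\tau_q$ on a ball $B^*\subset Q$ of radius at least $e^{-C\lambda}$. We use the pyramid construction of Nemirovski and Yudin (1983).

Maintain an ellipsoid, initially $RB$. We show that it contains $B^*$ as long as every evaluated value exceeds $\tau_q$. Use coordinates in which it is the unit ball, and put $r=1/(4k)$ and $b=r/\sqrt k$.

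If $rB\not\subset Q$, then $Q$ lies in a halfspace $\langle a,\theta\rangle\le r$ with $|a|=1$, and no evaluation is needed.

Otherwise, evaluate the points $\pm re_i$ and let $z$ be the worst. Next evaluate $(1-b^2)z\pm b|z|e_i'$, where $(e_i')$ is an orthonormal basis of $z^\perp$. If one of these is strictly worse than $z$, move $z$ there and repeat. Each move multiplies $|z|^2$ by $1-b^2+b^4$, so all evaluations stay in $rB\subset Q$. By convexity, $z$ never enters $(r/\sqrt k)B$. The process therefore stops after $O(k^3\log k)$ moves.

At that point $\tilde h\le\tilde h(z)$ on the disc
$$(1-b^2)z+\frac{b|z|}{\sqrt k}(B\cap z^\perp).$$
Let $a=z/|z|$. If $\theta\in B\cap Q$ and $\langle a,\theta\rangle\ge2r$, then $z$ lies strictly between $\theta$ and a point of this disc. Hence $\tilde h(\theta)\ge\tilde h(z)>\tau_q$.

In both cases $B^*\subset\{\langle a,\theta\rangle\le1/(2k)\}$. The intersection of this halfspace with the unit ball lies in an ellipsoid whose volume is smaller by a factor $e^{-c/k}$ (Grötschel et al., 1988, Section 3.3). Comparing volumes with $B^*$, some evaluation is at most $\tau_q$ within $O(k^2\lambda)$ rounds. The three failure probabilities sum to $q$, which proves Theorem 1. ∎

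## E Proof of Theorem 2

Here $o(1)$ denotes a quantity that is arbitrarily small when $C_0$ is large. We may assume $N\le e^{2\lambda}$. Let $b$ be the upper $q$-quantile of $\mathcal N(0,1)$, and put $a=b-3/b$. Then $b^2\le2\lambda$ and $e^{-a^2/2}\lesssim q\sqrt\lambda$.

**The unconstrained instance.** Under $\mathbb P_0$, the examples $x_i$ are standard Gaussian, $u\sim\mathcal N(0,\mathrm{Id}/d)$ is independent of them, and $h=-\langle u,\cdot\rangle$. Let $\mathcal E$ be the event that the output satisfies $\langle u,x\rangle>b-2/b$. With probability $1-o(1)$, $|u|$ is within $b^{-2}$ of $1$. Hence $\mathbb P_0(\mathcal E)\ge0.9-o(1)$.

Orthonormalize the queries into $e_1,\dots,e_T$, padding if necessary. Let $E$ be their span, and put $z=P_Eu$ and $M_i=\langle z,x_i\rangle$. Given the past, each answer $\langle u,e_t\rangle$ is $\mathcal N(0,1/d)$. Given everything the algorithm sees, $u=z+\zeta$ with $\zeta\sim\mathcal N(0,P_{E^\perp}/d)$.

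With probability $1-o(1)$ we have $d|z|^2\le\lambda T$, and standard Gaussian bounds give
$$|x_i|^2\le(1+b^{-2})d,\qquad\Big\|\sum_ix_ix_i^\top\Big\|\lesssim N+d,\qquad\Big\|\sum_{i\in S}x_ix_i^\top\Big\|\le4d\tag{10}$$
for all $i$ and all $|S|\le cd/\lambda$.

**Few evaluations do not locate a good example.** We claim that $\max_i|M_i|\le a/2$ with probability $1-o(1)$. Fix examples satisfying (10). Each $M_i$ is a martingale with conditionally Gaussian increments and predictable total variance $|P_Ex_i|^2/d\le2$. Call $i$ *heavy* if this variance exceeds $1/(6\lambda)$. By the last bound in (10), at most $24\lambda T$ indices are heavy.

Split each martingale just before its accumulated variance first exceeds $1/(6\lambda)$. The first part exceeds $1$ in absolute value with probability at most $2e^{-3\lambda}$. The second part exists only for heavy indices. Conditionally on the split, it exceeds $a/3$ in absolute value with probability at most $2e^{-a^2/36}$. The claim follows because
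$$2Ne^{-3\lambda}+48\lambda Te^{-a^2/36}=o(1).$$

The output $x$ lies in $E$. If it also lies in the convex hull of the examples, then $\langle u,x\rangle=\langle z,x\rangle\le a/2$, so $\mathcal E$ fails. Averaging over $u$ proves the second assertion.

**Hiding a constraint.** Now suppose $N<d/(qT\lambda^{C_0})$. Put
$$\phi(t)=2\lambda b^2(|t|-a)_+^2,\qquad V(u)=\sum_i\phi(\langle u,x_i\rangle),\qquad\mathrm d\mathbb P_1=Z^{-1}e^{-V(u)}\,\mathrm d\mathbb P_0,$$
where $Z$ is the normalizing constant. Under $\mathbb P_1$ and given $u$, the examples are independent with log-concave law $p_u\propto e^{-\phi(\langle u,x\rangle)}\mathcal N(0,\mathrm{Id})$. The law of $u$ is rotation invariant, and $|u|$ is stochastically smaller than under $\mathbb P_0$. So $|u|\le1+b^{-2}$ with probability $1-o(1)$.

For such $u$, the law $p_u$ puts mass at most $2e^{-2\lambda}$ outside the slab $|\langle u,x\rangle|\le b-2/b$. Since $N\le e^\lambda$, the examples are within $o(1)$ in total variation of examples from a valid instance whose feasible set is this slab. Therefore $\mathbb P_1(\mathcal E)\le0.1+o(1)$.

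The event $\mathcal E$ is determined by what the algorithm sees. The likelihood ratio of that view is $\Psi(z)/Z$, where $\Psi(z')=\mathbb E_\zeta e^{-V(z'+\zeta)}$ for $z'\in E$. We show that this ratio is at least $1-o(1)$ with $\mathbb P_0$-probability $1-o(1)$. Then $\mathbb P_1(\mathcal E)\ge0.9-o(1)$, a contradiction.

**The examples alone do not reveal the constraint.** The function $\Psi$ is even and log-concave. So $\Psi(0)$ is at least its Gaussian average, and $\Psi(0)/Z$ is at least the likelihood ratio of the examples alone.

Fix a value $|u|\le1+b^{-2}$. The density of $p_u$ relative to the Gaussian is even and has variance $O(q\sqrt\lambda)$. By Hermite expansion, two such densities have covariance $O(q\sqrt\lambda\,\varrho^2)$, where $\varrho$ is the cosine between their directions. The $\chi^2$-divergence of the mixture over directions is thus at most
$$\mathbb E\exp(CNq\sqrt\lambda\,\varrho^2)-1=O(Nq\sqrt\lambda/d)=o(1).$$
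The two laws of the examples are therefore $o(1)$ apart in total variation. Hence $\Psi(0)/Z\ge1-o(1)$ with $\mathbb P_0$-probability $1-o(1)$.

**The evaluations do not reveal it either.** Let $\nu$ be the law of $\zeta$ reweighted by $e^{-V(\zeta)}$. It is symmetric and more log-concave than the law of $\zeta$. So under $\nu$, $\langle\zeta,x_i\rangle$ is subgaussian with variance proxy $1+b^{-2}$. Apply Jensen's inequality and Taylor's formula, whose linear term vanishes by symmetry:
$$\log\frac{\Psi(0)}{\Psi(z)}\le\mathbb E_\nu[V(z+\zeta)-V(\zeta)]\lesssim\lambda^2\sum_iM_i^2\exp\Big(-\frac{(a-|M_i|)_+^2}{2(1+b^{-2})}\Big).$$

By (10), the indices with $|M_i|\le1/b$ contribute $O(\lambda^4qT(1+N/d))=o(1)$. By the last bound in (10), the remaining indices number fewer than $cd/\lambda$ and satisfy $\sum M_i^2\le4\lambda T$. Since $|M_i|\le a/2$, they contribute $O(\lambda^3Te^{-a^2/9})=o(1)$. ∎

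## F Proof of Theorem 3

We stack random polytopes at $J$ scales. A coarse level is visible only where all finer levels are nearly satisfied. Correcting a coarse violation requires a move large enough to randomize the finer levels, so the cost grows by a constant factor per level.

**Construction.** Let $J=\lfloor\kappa/26\rfloor$, $M=2^J$ and $T=\lfloor(4/3)^J/10\rfloor$. Here $o(1)$ refers to $J\to\infty$. We rule out $T$ queries, counting the output as the last one. For $1\le j\le J+1$, put
$$r_j=M^{3(J+1-j)},\qquad s_j=M^{-6J-2j}.$$
Let $\bar\Phi$ be the Gaussian tail function. For $j\le J$, let $\Pi_j$ be independent Poisson processes on $\mathbb R^d$ with intensity $(25/\bar\Phi(r_j))\,\mathcal N(0,\mathrm{Id})$. Define the convex functions
$$g_j(x)=\max_{u\in\Pi_j}\Big[r_j(\langle u,x\rangle-r_j)-\frac M{s_j}(1-|x|)\Big]_+,\qquad h=\max_{j\le J}M^{J+1-j}g_j,$$
with $g_j=0$ if $\Pi_j$ is empty. Say that $u\in\Pi_j$ *covers* a unit vector $\omega$ if $\langle u,\omega\rangle>r_j$.

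**The target.** The function $h$ vanishes along uncovered directions, and a fixed direction is uncovered with probability $e^{-25J}$. For two directions with inner product at most $1/2$, the mean number of points of $\Pi_j$ covering both is at most
$$25\,\bar\Phi(2r_j/\sqrt3)/\bar\Phi(r_j)\le25e^{-r_j^2/6}.$$
Two random directions have a larger inner product with probability at most $e^{-d/8}$. By Chebyshev's inequality, $p(h=0)\ge e^{-26J}$ with probability $1-o(1)$.

On this event $\mathrm d\pi_1/\mathrm dp\le e^{26J-h}\le e^\kappa$. Since $d\ge M^{9J}$, a sample from $\pi_1$ then satisfies
$$h(x)<M,\qquad1-|x|\le s_{J+1}\tag{11}$$
with probability $1-o(1)$. A correct sampler therefore finds such a point with probability at least $1/2-o(1)$.

**Reduction to dimension $T$.** The values of $h$ on a subspace depend only on the projections of the Poisson points onto it. Given those projections, the coordinates along any new orthogonal direction are independent standard Gaussians. By orthonormalizing the queries, we may therefore replace $\mathbb R^d$ by $\mathbb R^T$ without changing the probability of (11).

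In $\mathbb R^T$, the expected number of points $u\in\Pi_j$ with $|u|^2>r_j^2+M$, summed over $j$, is at most $\exp(O(TJ^2)-M/2)=o(1)$. This follows from $\mathbb P(\chi_T^2>t)\le(et/T)^{T/2}e^{-t/2}$ for $t\ge T$. Delete these points from the intensities, which changes the instance with probability $o(1)$.

Put $D_j=M/r_j$ and $d_j=1/(Mr_j)$, so that $d_{j+1}=MD_j\ge4TD_j$. The bound $|u|^2\le r_j^2+M$ has three consequences.

1. Directions covered by the same $u\in\Pi_j$ are within $2\sqrt M/r_j\le D_j$ of each other.
2. We have $g_j\le M$ on the ball, and $g_j(x)=0$ when $1-|x|>s_j$.
3. Suppose $\langle u,\omega\rangle\ge r_j+3/r_j$ for some $u\in\Pi_j$ and unit $\omega$. Then $g_j(x)\ge1$ whenever $1-|x|\le s_{j+1}$ and $x/|x|$ is within $d_j$ of $\omega$.

For the third, the component of $u$ orthogonal to $\omega$ has norm at most $\sqrt M$. So the change of direction lowers the bracket in $g_j$ by at most $M^{-1/2}+M^{-2}$. The change of radius lowers it by at most $2r_j^2s_{j+1}+1/M$.

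**A stronger oracle.** Say that $x$ *reaches* level $j$ if $1-|x|\le s_j$ and $g_i(x)<1$ for all $i<j$. A point satisfying (11) reaches level $J+1$. By property 2 and the choice of weights, $h(x)$ is determined by the levels that $x$ reaches.

Let the oracle go through these levels in order, revealing at each one all points that cover $x/|x|$. This information determines $h(x)$.

A query reaching level $j\le J$ is *fresh* there if its direction is more than $D_j$ from those of all earlier queries that reached $j$. By property 1, a fresh query inspects a previously unseen region of $\Pi_j$. Given the past, the number of points with $\langle u,x/|x|\rangle\ge r_j+3/r_j$ is Poisson with mean $25e^{-3}-o(1)>1$. Call a fresh query *lucky* if there is no such point. Its conditional probability of being lucky is below $1/2$.

**Counting.** Let $N_j$ be the largest number of queries that reach level $j$ and whose directions are pairwise at least $d_j$ apart. Let $Y_j$ count the lucky queries at level $j$. There are at most $N_j$ fresh queries at that level, so $\mathbb EY_j\le\mathbb EN_j/2$.

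Take $N_{j+1}$ separated queries that reach level $j+1$. From each such $x$, step repeatedly to an earlier query that reaches level $j$ and whose direction is within $D_j$. This ends at a fresh query $x'$, possibly $x$ itself, whose direction is within $TD_j\le d_{j+1}/4$ of that of $x$.

Unless $x'$ is lucky, property 3 puts the directions of $x$ and $x'$ more than $d_j$ apart. Pairs arising from different $x$ are at least $d_{j+1}/2\ge d_j$ apart. Hence $N_j\ge2N_{j+1}-Y_j$, and so
$$\mathbb EN_{j+1}\le\tfrac34\,\mathbb EN_j.$$

Since $N_1\le T$, the probability of finding a point that satisfies (11) is at most $T(3/4)^J+o(1)\le0.1+o(1)$. This contradicts the bound $1/2-o(1)$ above. Finally, $T\ge e^{\kappa/100}$ for large $\kappa$. ∎
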